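\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbf P}
\newcommand{\PQ}{\mathbf Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calI}{\mathcal I}
\newcommand{\calK}{\mathcal K}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE\bf Ergodicity at Every Threshold in Stable, Reachable Rescorla-Wagner Networks with Noisy Decision Feedback}
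\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add decisions to the Rescorla-Wagner social model with Markovian topology. An agent acts when a linear function of the internal states exceeds a threshold, and the actions change the law of the next stimulus, which takes finitely many values. We assume that the topology is an exogenous, irreducible and aperiodic finite chain, that the Lyapunov exponent is negative, that the stimuli reach every direction of the state space, and that every stimulus keeps a positive probability. Then the closed loop has a unique steady state and converges to it exponentially, at a rate that does not depend on the thresholds. There is no exceptional set of thresholds or coefficients, and the feedback need not be weak or monotone. Decision frequencies converge almost surely from every initial state. When the update matrices are invertible, their limits are H\"older continuous in the thresholds. The proof rests on an anti-concentration inequality for sequences generated under feedback.
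\end{abstract}

\section{Introduction}

People learn from what happens to them, and what happens to them depends on what they decide. The Rescorla-Wagner rule \cite{RW} describes the first half of this cycle. Epstein \cite{Epstein} joined it to the second half. In his model an agent forms a disposition from its own state and the states of its neighbors, acts when the disposition exceeds a threshold, and thereby changes the stimuli that the population meets later.

Wei, Nekouei, Wu, Cvetkovic and Johansson \cite{Wei} placed the learning rule on a network that switches according to a Markov chain. Building on recurrent iterated function systems \cite{BEH}, they derived convergence in distribution from a negative Lyapunov exponent and studied time averages. Their stimuli are exogenous, and they left decision making for future work. Once decisions are included, the first question is whether the long-run behavior of the population is still independent of where it starts.

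The closed loop is an iterated function system with place-dependent probabilities, a subject that goes back to \cite{DF,Karlin}. The general uniqueness theorems \cite{BDEG,Elton,JO}, and their use in the control of ensembles \cite{FMSSW}, require a modulus of continuity for the probabilities. Continuity and strict positivity alone are not enough, even for two affine contractions of an interval \cite{Stenflo}. Thresholds make the probabilities discontinuous. The results for that case known to us use additional structure: monotonicity \cite{Dubins}, interval maps with nonoverlapping images \cite{HK}, a Markov partition \cite{Werner}, or a bound on the set of pasts leading to a discontinuity \cite{GP}. A general learning network offers none of these in advance. For deterministic piecewise contractions, asymptotic periodicity is known for almost all or for generic parameters \cite{NPR,GaP,JL}, and it fails at some others.

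We show that discrete noise in the stimuli leaves no exceptional parameters. Suppose that the topology chain is irreducible, aperiodic and unaffected by the decisions, and that the stability condition of \cite{Wei} holds. Suppose also that the system is reachable from the stimuli and that no decision rules out a stimulus. Then, for \emph{every} choice of thresholds, the steady state is unique and attracts every initial state exponentially fast (Theorem~\ref{th:conv}). The constants do not depend on the thresholds. The same theorem covers response curves of finite $p$-variation, with no continuity assumption. To our knowledge this is new even for one agent with an arbitrary learning rate. Theorem~\ref{th:erg} gives almost sure convergence of the decision frequencies and, for invertible update matrices, their H\"older dependence on the thresholds.

The difficulty is to show that the state is rarely very close to a threshold. With independent stimuli, one proves this by reading the stimuli backward in time. Under feedback, fresh randomness is available only in the forward direction, and later stimuli might cancel earlier ones. We attach a lattice to the stimulus sequences that end near a given hyperplane. Its covolume grows exponentially, and this growth forces any successful cancellation to transmit information at a positive rate. A threshold rule cannot do so. The argument has the flavor of the data-rate theorem \cite{NE} and of the use of heights for Bernoulli convolutions \cite{BV}, but it needs no arithmetic assumption on the coefficients.

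\subsection{Paper outline and notations}

Section~\ref{s:pre} collects standard facts, and Section~\ref{s:model} defines the model. Sections~\ref{ss:anti} and~\ref{ss:forget} contain the main estimates. Convergence is proved in Section~\ref{ss:conv} and ergodicity in Section~\ref{ss:erg}. Section~\ref{s:concl} concludes.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Time intervals $(t,k]$ consist of integers. A half-space is a set $\{hx>\theta\}$ or $\{hx\ge\theta\}$, where $h$ is a nonzero row vector. It \emph{separates} two points if it contains exactly one of them. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Preliminaries}\label{s:pre}

\subsection{Markov chains and random products}

If a Markov chain has a unique stationary distribution, its stationary version is ergodic, so Birkhoff's theorem applies to integrable functions \cite{Hairer}. For a bounded stationary ergodic sequence of matrices, with $k$-step product $\Pi_k$, the Furstenberg-Kesten theorem \cite{FK} states that $k^{-1}\log\|\Pi_k\|$ converges almost surely to $\inf_k k^{-1}\E\log\|\Pi_k\|$.

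We also use the Azuma-Hoeffding inequality. If $X_1,\dots,X_J$ are adapted and take values in $[0,b]$, their sum exceeds the sum of their conditional means by $u$ with probability at most $\exp(-2u^2/(Jb^2))$.

\subsection{Lattices and Gram matrices}

Let $Y\subset\R^p$ be a subspace of codimension $d$ spanned by integer vectors, and let $\Delta(Y)$ be the covolume of $Y\cap\Z^p$ in $Y$. There is an integer $d\times p$ matrix $V$ with kernel $Y$ and $V\Z^p=\Z^d$. We call it a \emph{quotient matrix} of $Y$. It is unique up to a unimodular factor on the left, and
\begin{equation}\label{e:height}
\det(VV^\top)=\Delta(Y)^2;
\end{equation}
see \cite{Schmidt}. Empty determinants equal one.

If a real matrix $X$ has full row rank, then $X^\top(XX^\top)^{-1}X$ is an orthogonal projection. Hence
\begin{equation}\label{e:proj}
(Xy)^\top(XX^\top)^{-1}(Xy)\le|y|^2 .
\end{equation}

\section{Human-social Behavior Model with Decisions}\label{s:model}

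\subsection{Rescorla-Wagner Model With Markovian Topology}

There are $n$ agents, with internal states $x(k)\in\R^n$. The model of \cite{Wei} is
\begin{equation}\label{e:model}
x(k)=F_{i_k}x(k-1)+Ar(k),\qquad F_i=B_i-AW_i .
\end{equation}
Here $A$ is the diagonal matrix of learning rates, and $B_i,W_i$ are row stochastic. The topology $i_k$ is a Markov chain on $\calI=\{1,\dots,N\}$ with transition probabilities $p_{ij}$. The stimulus $r(k)$ lies in a finite set $\calR\subset\R^n$. Our results hold for arbitrary real matrices $F_i$ and $A$.

\subsection{Rescorla-Wagner Model With Decision Feedback}

Let $Z_k=(x(k),i_k,r(k))$. Given the past, $i_k$ is drawn from $p_{i_{k-1},\cdot}$. Next $r(k)$ is drawn from a Borel kernel $q(\,\cdot\mid Z_{k-1},i_k)$, and then \eqref{e:model} is applied. Thus the agents influence the stimuli but not the topology. We write $\PP_z,\E_z$ for the process started at $z=(x,i,r)$, and $\calF_k$ for its history. Put
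\[
\Pi_{t,k}=F_{i_k}\cdots F_{i_{t+1}},\qquad w_{t,k}=w_k\circ\cdots\circ w_{t+1},
\]
where $w_k(x)=F_{i_k}x+Ar(k)$. We make four assumptions.

\smallskip\noindent
\textbf{(A1) Stability.} The chain $i_k$ is irreducible and aperiodic. Under its stationary law, $\E\log\|\Pi_{0,k}\|<0$ for some $k$.

\smallskip\noindent
\textbf{(A2) Reachability.} For some path $j_1,\dots,j_b$ of positive probability, the vectors $F_{j_b}\cdots F_{j_{t+1}}A(r-r')$, with $1\le t\le b$ and $r,r'\in\calR$, span $\R^n$.

\smallskip\noindent
\textbf{(A3) Noise.} All values of $q$ are at least $\kappa>0$.

\smallskip\noindent
\textbf{(A4) Threshold structure.} There are $L>0$, $\beta\in(0,1]$ and a probability measure $\nu$ on half-spaces such that replacing $x$ by $x'$, with the other arguments fixed, changes each value of $q$ by at most $L\varrho(x,x')^\beta$. Here
\[
\varrho(x,x')=\min(1,|x-x'|)+\nu\{H: H\text{ separates }x,x'\}.
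\]

The inequality in (A1) is the condition used in \cite{Wei}. The number $\kappa$ may be arbitrarily small, so the decisions may almost determine the stimulus.

\begin{example}[Threshold decisions]\label{ex:thr}
Let $h_{j,i}$ be a nonzero row vector, giving the disposition of agent $j$ in topology $i$. The decision of that agent is
\begin{equation}\label{e:dec}
a_j(k)=\begin{cases}1,& h_{j,i_k}x(k)>\theta_j,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Let $q$ be positive and depend on $x$ only through the decision vector $a$. Then (A3) holds. So does (A4), with $\beta=1$, $L=nN$ and $\nu$ uniform on the $nN$ half-spaces in \eqref{e:dec}. The numbers $\kappa,L,\beta$ can be chosen independently of $\theta$.
\end{example}

\begin{example}[Response curves]
Let the agents act independently, with probabilities $f_j(h_{j,i}x)$, and let the law of the stimulus given the actions be positive. Suppose that each $f_j$ has finite $p$-variation for some $p\ge1$. Any monotone curve qualifies. Then $|f_j(u)-f_j(u')|^p\le|\omega_j(u)-\omega_j(u')|$ for a bounded nondecreasing $\omega_j$. The sets $\{\omega_j>t\}$ are half-lines, and integration over $t$ gives (A4) with $\beta=1/p$. For one agent and two stimuli this is Karlin's model \cite{Karlin} with equal learning rates.
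\end{example}

\begin{example}[Reachable networks]
Assumption (A2) holds if all learning rates are positive and $\calR=\{0,1\}^n$. For a common stimulus, $\calR=\{0,\one\}$ with $\one=(1,\dots,1)^\top$, it holds if $(F_i,A\one)$ is controllable for some $i$ with $p_{ii}>0$. In the Friedkin-Johnsen case $B_i=W_i$, learning rates in $(0,1]$ also imply the inequality in (A1).
\end{example}

\section{Convergence and Ergodicity of the Closed Loop}

\subsection{Anti-concentration under feedback}\label{ss:anti}

This subsection does not involve the network. Let $s\ge1$ and $\Sigma=\{0,e_1,\dots,e_s\}\subset\Z^s$, where the $e_l$ are the unit vectors. We regard a word $\xi\in\Sigma^T$ as a vector in $\Z^{sT}$. A law on words is \emph{noisy} if every letter has conditional probability at least $\kappa$, given the preceding letters. These are the semi-random sources of Santha and Vazirani \cite{SV}. A set $\calE\subset\Sigma^T$ is \emph{$\gamma$-thin} if $\Sigma^T$ meets at least $e^{\gamma T}$ cosets of the real span of $\calE-\calE$.

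Put
\begin{equation}\label{e:m}
m=\Big\lceil\frac{\log T}{4\log(1/\kappa)}\Big\rceil .
\end{equation}
For an integer $K$, the \emph{frames} are the intervals $(jKm,(j+1)Km]$ contained in $(0,T]$. Each frame consists of $K$ consecutive \emph{blocks} of length $m$. For a block $\calB$, let $\calB^+$ be the part of its frame that comes after it.

Fix the letters before $\calB$ and the letters on $\calB^+$. The corresponding \emph{section} of $\calE$ is the set of words on $\calB$ that occur together with these letters in some element of $\calE$. We call $\calB$ \emph{constrained} if each of its sections has probability at most $e^{-m/K}$ under every noisy law on $\Sigma^m$.

\begin{proposition}\label{pr:anti}
Given $s,\kappa$ and $\gamma,\chi>0$, there are integers $K,T_0$ and numbers $\alpha,\eta>0$ with the following property. Let $T\ge T_0$, let $\calE\subset\Sigma^T$ be $\gamma$-thin, and let $\PP$ be a noisy law with $\PP(\calE)\ge T^{-\chi}$. Then
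\begin{enumerate}
\item[(i)] $\PP(\calE)\le T^{-\alpha}$;
\item[(ii)] at least $\eta T/m$ frames contain a constrained block.
\end{enumerate}
\end{proposition}

Part (i) limits what any noisy feedback can achieve. Part (ii) describes what is needed to hit a thin set even with polynomially small probability: in many places, the letters after a block must reveal a fixed fraction of the information in it.

\begin{proof}
In this proof $C$ and $c$ depend only on $s,\kappa,\gamma,\chi$. We choose $K$ large, and then $T_0$ large in terms of $K$.

\emph{Step 1: most frames are regular.}
Call an interval \emph{free} if, for some choice of the letters before it, every word on it can be continued to an element of $\calE$. If $J$ disjoint intervals of length $b$ are not free, successive conditioning gives
\begin{equation}\label{e:free}
\PP(\calE)\le(1-\kappa^b)^J ,
\end{equation}
and hence $J\le\kappa^{-b}\chi\log T$. So the number $D$ of nonfree single times is at most $Cm$. By \eqref{e:m}, at most $CT^{1/4}\log T$ blocks are not free.

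Let $Y_k$ be the span of the differences $\xi-\xi'$, where $\xi,\xi'\in\calE$ agree on $(0,k]$. These spaces decrease with $k$. We regard $Y_k$ as a subspace of the $s(T-k)$ coordinates after time $k$, and write $d_k$ for its codimension there. Then $d_T=0$ and $d_{k-1}\le d_k+s$.

If time $k$ is free, then for each $l$ the space $Y_{k-1}$ contains an integer vector whose entry at time $k$ is $e_l$. Thus $d_{k-1}\le d_k$ at free times. It follows that
\begin{equation}\label{e:dim}
d_k\le sD\le Cm\qquad\text{for all }k,
\end{equation}
and that $d_{k-1}<d_k$ for at most $sD$ values of $k$.

Call a frame $(k,k']$ \emph{regular} if its blocks are free and $d_k=d_{k'}$. Every time in a free block is free. Hence all but $CT^{1/4}\log T$ frames are regular.

\emph{Step 2: a determinant that must grow.}
Let $(V_j)_{j>k}$ be a quotient matrix of $Y_k$, where $V_j$ consists of the $s$ columns belonging to time $j$. Set $g(t)=(1+t/m)^2$ and
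\[
\psi_k=\log\det\sum_{j>k}g(j-k)V_jV_j^\top .
\]
This number does not depend on the choice of quotient matrix, and $\psi_T=0$. By \eqref{e:height} and \eqref{e:dim},
\begin{equation}\label{e:psi}
0\le\psi_k-2\log\Delta(Y_k)\le C\log^2T .
\end{equation}

For $k=0$, choose a $d_0\times d_0$ submatrix $V_*$ of the quotient matrix $V$ with the largest absolute determinant. The Cauchy-Binet formula gives $|\det V_*|\le\Delta(Y_0)$. By Cramer's rule every column of $V$ lies in $V_*[-1,1]^{d_0}$. Thus $V\Sigma^T$ consists of integer points of $V_*[-T,T]^{d_0}$, and thinness gives
\[
e^{\gamma T}\le(2T+1)^{d_0}\Delta(Y_0).
\]
Therefore $\psi_0\ge2\gamma T-C\log^2T$.

Now let $k<k'\le k+Km$. A basis of the integer lattice of $Y_{k'}$ can be completed to a basis of the space $Y_k$ by at most $sKm+sD$ differences of words. Each has length at most $\sqrt{2T}$. The resulting lattice has covolume at least $\Delta(Y_k)$. Hadamard's inequality and \eqref{e:psi} give $\psi_k-\psi_{k'}\le CK\log^2T$. Apply this to the irregular frames and to the interval after the last frame. We obtain
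\begin{equation}\label{e:growth}
\sum_{\text{regular }(k,k']}(\psi_k-\psi_{k'})\ge\tfrac32\gamma T .
\end{equation}

\emph{Step 3: the growth occupies many directions.}
Fix a regular frame $(k,k']$, put $d=d_k$, and let $V$ be a quotient matrix of $Y_k$. If $d=0$, the frame contributes nothing to \eqref{e:growth}, so assume $d\ge1$. Since each time $j\in(k,k']$ is free, each column of $V_j$ is an integer combination of columns belonging to later times. So $(V_j)_{j>k'}$ still maps the integer vectors onto $\Z^d$. Its kernel contains $Y_{k'}$ and has the same dimension. It is therefore a quotient matrix of $Y_{k'}$, and
\[
\psi_{k'}=\log\det M,\qquad M=\sum_{j>k'}g(j-k')V_jV_j^\top .
\]
Let $\eps=\exp(-K^{3/4})$. For each block $\calB$ of the frame, define the positive semidefinite $sm\times sm$ matrix
\[
G_\calB=\eps V_\calB^\top\big(M+\eps V_{\calB^+}V_{\calB^+}^\top\big)^{-1}V_\calB .
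\]
Since $g(t+u)\le g(t)g(u)$, the matrix in the definition of $\psi_k$ is at most
$(1+K)^2\eps^{-1}\big(M+\eps\sum_\calB V_\calB V_\calB^\top\big)$.
Add the blocks one at a time, starting from the last, and use the matrix determinant lemma. By \eqref{e:dim}, for large $K$,
\begin{align}
\psi_k-\psi_{k'}&\le d\log\frac{(1+K)^2}{\eps}+\sum_\calB\log\det(I+G_\calB)\nonumber\\
&\le\tfrac12\gamma Km+\sum_\calB\log\det(I+G_\calB).\label{e:tele}
\end{align}

Suppose that $\xi,\xi'\in\calE$ agree before $\calB$, and put $y=\xi-\xi'$. Then $y\in Y_k$, so
\[
-V_\calB y_\calB=V_{\calB^+}y_{\calB^+}+\sum_{j>k'}V_jy_j .
\]
Apply \eqref{e:proj} to the matrix with column groups $\sqrt\eps\,V_{\calB^+}$ and $\sqrt{g(j-k')}\,V_j$, $j>k'$. Since $|y_j|^2\le2$ and $\sum_{t\ge1}1/g(t)\le m$, this gives
\begin{equation}\label{e:quad}
y_\calB^\top G_\calB y_\calB\le|y_{\calB^+}|^2+2\eps m .
\end{equation}
The right side is at most $4Km$. Because $\calB$ is free, $y_\calB$ can be any difference of two words. Averaging over two independent uniform words, whose covariance is at least $cI$, yields
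\begin{equation}\label{e:trace}
\tr G_\calB\le CKm .
\end{equation}

By \eqref{e:tele} and \eqref{e:trace}, each term in \eqref{e:growth} is at most $CK^2m$. The terms smaller than $\gamma Km$ contribute at most $\gamma T$. Hence at least $\eta T/m$ terms are at least $\gamma Km$, where $\eta=c/K^2$. By \eqref{e:tele}, each of these frames has a block with
\begin{equation}\label{e:big}
\log\det(I+G_\calB)\ge\gamma m/2 .
\end{equation}
For such a block, let $n_\calB$ be the number of eigenvalues of $G_\calB$ that are at least $\gamma/(4s)$. The other eigenvalues contribute at most $\gamma m/4$ to \eqref{e:big}. The bound $\log(1+t)\le3t^{1/3}$, H\"older's inequality and \eqref{e:trace} give $\gamma m/4\le3n_\calB^{2/3}(CKm)^{1/3}$. Thus
\begin{equation}\label{e:many}
n_\calB\ge cm/\sqrt K .
\end{equation}
The rank of $G_\calB$ is at most $d\le sD$. So $D\ge cm/\sqrt K$, and \eqref{e:free} with $b=1$ proves (i).

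\emph{Step 4: these blocks are constrained.}
Let $\calB$ satisfy \eqref{e:big}, and write $G=G_\calB$. By \eqref{e:many}, for large $K$,
\begin{equation}\label{e:low1}
\log\det(I+G/\eps)\ge cK^{1/4}m .
\end{equation}
Suppose that a section $\calS$ and a noisy law $\PQ$ satisfy $\PQ(\calS)>e^{-m/K}$. Let $\zeta$ have law $\PQ(\,\cdot\mid\calS)$ and covariance $\Gamma$. Inequality \eqref{e:quad}, with $y_{\calB^+}=0$, gives $\tr(G\Gamma)\le\eps m$. Also $\tr\Gamma\le m$. With \eqref{e:trace}, these show that $(I+G/\eps)(\Gamma+\eps I)$ has trace at most $CKm$. Its eigenvalues are positive, so the arithmetic-geometric mean inequality gives
\begin{equation}\label{e:up}
\log\det(I+G/\eps)+\log\det(\Gamma+\eps I)\le sm\log(CK).
\end{equation}

We bound the second determinant from below. The relative entropy of the law of $\zeta$ with respect to $\PQ$ is less than $m/K$. By the chain rule, it is the sum over $j$ of the expected relative entropies of the conditional laws of $\zeta_j$ given $\zeta_{<j}$. If such a conditional law gives some letter probability below $\kappa/2$, its relative entropy is at least $\kappa^2/2$, by Pinsker's inequality. Otherwise its covariance is at least $(\kappa^2/4)I$. Therefore
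\[
\E\Cov(\zeta_j\mid\zeta_{<j})\ge(\kappa^2/8)I
\]
for all but $4m/(\kappa^2K)$ indices $j$.

The matrix $\Gamma+\eps I$ is the covariance of $\zeta$ plus independent white noise. Its determinant is the product over $j$ of the determinants of the error covariances of the best affine one-step predictors. The $j$th error covariance is at least $\E\Cov(\zeta_j\mid\zeta_{<j})+\eps I$. Hence
\[
\log\det(\Gamma+\eps I)\ge sm\log\frac{\kappa^2}{8}-\frac{4sm}{\kappa^2K}K^{3/4}\ge-Cm .
\]
Together with \eqref{e:low1} and \eqref{e:up}, this gives $cK^{1/4}\le C+s\log(CK)$, which is false for large $K$. This proves (ii).
\end{proof}

\begin{remark}
For independent uniform bits, the trade-off between concentration and the number of subset sums is studied in \cite{NPSW,JSS}. Those results do not cover feedback. The first estimate in Step 1 is a version of Odlyzko's argument \cite{Odlyzko}.
\end{remark}

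\subsection{Decisions forget the remote past}\label{ss:forget}

From now on (A1)--(A4) are assumed. Unless stated otherwise, constants depend only on $(p_{ij})$, $(F_i)$, $A$, $\calR$, $\kappa$, $L$ and $\beta$. They do not depend on $\nu$ or otherwise on $q$.

\begin{lemma}\label{lm:good}
There is $\gamma>0$ such that, from every initial topology, the following hold with probability at least $1-Ce^{-\gamma T}$:
\begin{enumerate}
\item[(a)] $\|\Pi_{0,T}\|\le e^{-\gamma T}$;
\item[(b)] for every row $h$ with $\ell=h\Pi_{0,T}\ne0$, the number $hw_{0,T}(0)$ takes, as the stimuli vary, at least $e^{\gamma T}$ values at mutual distance at least $|\ell|$.
\end{enumerate}
\end{lemma}

Both properties concern only the topologies. We call a time interval \emph{good} if its topologies have them.

\begin{proof}
By (A1), choose $\lambda>0$ such that the almost sure limit of $k^{-1}\log\|\Pi_{0,k}\|$ is below $-\lambda$. Choose an integer $M\ge1$ with $\|F_i\|\le e^{M\lambda}$ for all $i$, and put $\delta=1/(4M+4)$. Call a segment of $b$ topologies \emph{favorable} if it contains the path in (A2) and its product has norm at most $e^{-\lambda b}$. For a large fixed $b$, this has probability at least $1-\delta$ from every initial topology.

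Cut the last $Jb$ times into $J=\lfloor T/b\rfloor$ segments. Except with probability $e^{-2\delta^2J}$, at most $2\delta J$ of them are unfavorable. Assume this, and number the segments backward in time. Give weight $-1$ to favorable segments and weight $M$ to the others. Let $S_j$ be the total weight of the first $j$ segments. Then $S_J\le-J/2$, which gives (a) for small $\gamma$ and large $T$.

The rows $\ell_j=h\Pi_{T-jb,T}$ satisfy
\[
|\ell_{j'}|\le e^{\lambda b(S_{j'}-S_j)}|\ell_j|\qquad(j'\ge j).
\]
For $1\le u\le J/4$, let $j_u$ be the first index with $S_{j_u}=-u$. Segment $j_u$ is favorable. By (A2), it contains a time at which exchanging two suitable stimuli changes $hw_{0,T}(0)$ by an amount $\omega_u$ with
\[
c|\ell_{j_u}|\le\omega_u\le C|\ell_{j_u-1}| .
\]
Hence $\omega_{u+u_0}\le\omega_u/2$ for a constant $u_0$. For large $T$ we also have $|\ell|\le Ce^{-\lambda bJ/4}|\ell_{j_u}|\le\omega_u$. Different subsets of $\omega_{u_0},\omega_{2u_0},\dots$ have sums that differ by at least the smallest term. This gives $2^{\lfloor J/(4u_0)\rfloor}$ values as in (b). Bounded $T$ are covered by enlarging $C$.
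\end{proof}

Since $\|\Pi_{0,k}\|\le C^k$, the lemma gives $\E_z\|\Pi_{0,k}\|^\sigma\le Ce^{-\sigma\gamma k}$ for a small $\sigma\in(0,1]$. Put $U(x)=1+|x|^\sigma$. Expanding \eqref{e:model}, we get
\begin{equation}\label{e:drift}
\E_zU(x(k))\le C+Ce^{-\sigma\gamma k}U(x).
\end{equation}

Let $\BB_k$ be the closed ball of radius $e^{\gamma k/4}$ about the origin. The interval $(t,t+k]$ is \emph{undecided} for a set $H$ if $w_{t,t+k}(\BB_k)$ meets both $H$ and its complement. Define
\[
\phi_k=e^{-\gamma k/2}+\sup\PP_z\big((0,k]\text{ is undecided for }H\big),
\]
where the supremum is over all half-spaces $H$ and all $z$ with $x\in\BB_k$. Lemma~\ref{lm:good}(a) and Fubini's theorem give
\begin{equation}\label{e:rho}
\E_z\,\varrho\big(x(k),w_{0,k}(x')\big)\le C\phi_k\qquad(x,x'\in\BB_k).
\end{equation}

We next measure the cost of resetting the state to zero at time $t$. Set
\[
\Lambda_t(l)=1+\sum_{j=1}^{l-1}\varrho\big(x(t+j),w_{t,t+j}(0)\big)^\beta .
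\]
Condition on all topologies. The law of the stimuli is then the product of the kernels $q$, because the topology is exogenous. Let $\pi$ be the probability, given the history up to $t$, of the stimuli observed on $(t,t+l]$. Let $\pi_0$ be the probability of the same stimuli when $Z_t$ is replaced by any state of the form $(0,i,r)$. Then
\begin{equation}\label{e:reset}
\pi\le e^{C_0\Lambda_t(l)}\pi_0 .
\end{equation}
Indeed, the ratio of the first factors is at most $1/\kappa$. By (A3) and (A4), each later ratio is at most $1+L\varrho^\beta/\kappa$, where $\varrho^\beta$ is the corresponding term of $\Lambda_t(l)$.

\begin{lemma}\label{lm:ld}
For $l\ge1$, put $\Phi_l=1+\sum_{j=1}^{l-1}\phi_j^\beta$ and $u_t=\min(\log U(x(t)),\sigma\gamma l)$. There is $C_1$ such that, for all $z,t,l,J$,
\[
\sum_{j=0}^{J-1}\big(u_{t+jl}+\Lambda_{t+jl}(l)\big)\le C_1J\Phi_l
\]
except with probability at most $2e^{-J/(2l^2)}\E_zU(x(t))$.
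\end{lemma}

\begin{proof}
By \eqref{e:drift}, $\E[U(x(t+l))\mid\calF_t]\le Ce^{-u_t}U(x(t))$. Iterating this and using $U\ge1$, we obtain
\[
\E_z\exp\Big(\sum_{j<J}u_{t+jl}\Big)\le C^J\,\E_zU(x(t)).
\]
So $\sum_ju_{t+jl}\le CJ$, except with probability $e^{-J}\E_zU(x(t))$.

There are at most $Cu_t$ indices $1\le j<l$ with $x(t)\notin\BB_j$. For the others use \eqref{e:rho} and Jensen's inequality. This gives $\E[\Lambda_t(l)\mid\calF_t]\le C(u_t+\Phi_l)$. Finally $0\le\Lambda_t(l)\le2l$. By the Azuma-Hoeffding inequality, $\sum_j\Lambda_{t+jl}(l)$ exceeds the sum of the conditional means by $J$ with probability at most $e^{-J/(2l^2)}$.
\end{proof}

\begin{proposition}\label{pr:forget}
Under (A1)--(A4), $\phi_k\le Ce^{-ck}$ for all $k$.
\end{proposition}

Thus the last $k$ topologies and stimuli determine any given linear threshold decision, up to an exponentially small probability. The proof improves the estimate in three stages.

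\begin{proof}
Let $k$ be large and $x\in\BB_k$, and let $H$ have boundary $\{hx=\theta\}$. By \eqref{e:drift}, $\E_zU(x(t))\le C$ for $t\ge k/2$.

\emph{Step 1: decay to zero.}
Put $T=\lfloor k^{1/3}\rfloor$ and $t_0=k-T$. The intervals $(0,t_0]$ and $(t_0,k]$ are good except with probability $Ce^{-\gamma T}$. Condition on all topologies, assuming that both intervals are good, and on the stimuli up to $t_0$. Identify $\calR$ with $\Sigma$, where $s=|\calR|-1\ge1$ by (A2). The last $T$ stimuli then form a word $\xi$ with a noisy law, and $hw_{0,k}(0)=v_0+v\xi$ for a number $v_0$ and a row $v$.

Let $\calE$ be the set of words for which $(0,k]$ is undecided for $H$. Suppose that it is nonempty. Then $\ell=h\Pi_{t_0,k}$ is nonzero, and on $\calE$
\[
|v_0+v\xi-\theta|\le|\ell|e^{-\gamma t_0+\gamma k/4}\le|\ell|e^{-\gamma T^3/2}.
\]
Suppose that a difference $y$ of two words lies in the span of $\calE-\calE$. Differences of words have entries in $\{0,\pm1\}$. By Cramer's rule, $y$ is a combination of at most $sT$ elements of $\calE-\calE$, with coefficients bounded by $(sT)!$. Hence
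\[
|vy|\le2sT\,(sT)!\,e^{-\gamma T^3/2}|\ell|<|\ell| .
\]
The $e^{\gamma T}$ words supplied by Lemma~\ref{lm:good}(b) therefore lie in different cosets, and $\calE$ is $\gamma$-thin. Proposition~\ref{pr:anti}(i), with $\chi=1$, bounds its conditional probability by $\max(T^{-1},T^{-\alpha})$. Thus $\phi_k\le Ck^{-c}$, and consequently
\begin{equation}\label{e:sublin}
\Phi_l=o(l),
\end{equation}
uniformly over the kernels $q$ under consideration.

\emph{Step 2: summability.}
Take $K,\eta$ from Proposition~\ref{pr:anti} with $\chi=6/\beta$. Divide $(t_0,k]$ into frames and blocks. For a block $\calB$ ending at time $t$, let $\pi$ and $\pi_0$ be the two probabilities in \eqref{e:reset} for the stimuli on $\calB^+$, with one fixed reset state $(0,i_*,r_*)$. Note that $\pi_0$ does not depend on the stimuli up to $t$. Call $\calB$ \emph{quiet} if $\pi\le e^{m/(2K)}\pi_0$.

A block that is not quiet has $C_0\Lambda_t(Km)>m/(2K)$. The block endpoints form $K$ arithmetic progressions of step $l=Km$ and length $J=\lfloor T/l\rfloor$. Apply Lemma~\ref{lm:ld} to each. Except with probability $CKe^{-J/(2l^2)}\le T^{-\chi}$, the number of blocks that are not quiet is at most
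\[
2K^2C_0C_1J\Phi_l/m\le\eta T/(2m).
\]
The last inequality holds for large $k$ by \eqref{e:sublin}.

Now condition as in Step 1, and suppose that $\calE$ has conditional probability at least $T^{-\chi}$. By Proposition~\ref{pr:anti}(ii), there are $J'\ge\eta T/m$ constrained blocks in different frames. Say that such a block \emph{passes} if it is quiet and $\xi_\calB$ belongs to the section $\calS(\xi_{<\calB},\xi_{\calB^+})$. Given $\xi_{<\calB}$, the probability of passing is at most
\[
e^{m/(2K)}\sum_{\zeta}\pi_0(\zeta)\,
\PP\big(\xi_\calB\in\calS(\xi_{<\calB},\zeta)\mid\xi_{<\calB}\big),
\]
where $\zeta$ runs over the words on $\calB^+$. This is at most $e^{-m/(2K)}$, since $\calB$ is constrained.

Whether a block passes is known at the end of its frame. So the probability that at least $J'/2$ of the chosen blocks pass is at most
\[
2^{J'}e^{-mJ'/(4K)}\le T^{-\chi}.
\]
On the other hand, at least $J'/2$ do pass if $\xi\in\calE$ and at most $\eta T/(2m)$ blocks fail to be quiet. This last event thus has conditional probability at most $T^{-\chi}$. The same bound is trivial when $\calE$ itself has conditional probability below $T^{-\chi}$. Removing the conditioning gives $\phi_k\le CT^{-\chi}$. Hence $\phi_k^\beta\le Ck^{-2}$, and
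\begin{equation}\label{e:bounded}
\sup_l\Phi_l\le C .
\end{equation}

\emph{Step 3: exponential decay.}
Fix a large $l$. Put $J=\lfloor k/(2l)\rfloor$, and now let $t_j=k-(J-j)l$ for $0\le j\le J$. By Lemmas~\ref{lm:good} and~\ref{lm:ld} and by \eqref{e:bounded}, the following event $\Omega_0$ fails with probability exponentially small in $k$: all intervals $(0,t_j]$ are good, and
\[
\sum_{j<J}\big(u_{t_j}+\Lambda_{t_j}(l)\big)\le C_2J .
\]
The constant $C_2$ does not depend on $l$.

On $\Omega_0$, at least half of the indices $j<J$ have $u_{t_j}\le2C_2$. If $\sigma\gamma l>2C_2$, these indices have $|x(t_j)|\le e^{2C_2/\sigma}$. The set $w_{0,t_j}(\BB_k)$ contains $x(t_j)$ and has diameter at most $2$, so it lies in $\BB_l$ when $l$ is large. Therefore, if $\Omega_0$ occurs and $(0,k]$ is undecided for $H$, then the following event $\Omega_1$ occurs: for at least $J/2$ indices $j$, the interval $(t_j,t_{j+1}]$ is undecided for $H_j=w_{t_{j+1},k}^{-1}(H)$.

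The event $\Omega_1$ depends only on the topologies and stimuli in $(t_0,k]$. Let $\PQ$ be the law on these variables under which the $J$ intervals are independent, each distributed as the first $l$ steps from $(0,i,r_*)$ with $i$ uniform on $\calI$. The set $H_j$ depends only on later intervals, and it is a half-space, empty, or all of $\R^n$. Conditioning backward in time gives $\PQ(\Omega_1)\le2^J\phi_l^{J/2}$.

By \eqref{e:reset}, on $\Omega_0$ the probability of a path given $\calF_{t_0}$ is at most $N^Je^{C_0C_2J}$ times its $\PQ$-probability. Thus
\[
\PP_z(\Omega_0\cap\Omega_1)\le\big(2Ne^{C_0C_2}\phi_l^{1/2}\big)^J .
\]
By Step 1, we can fix $l$ so that the bracket is at most $1/2$.
\end{proof}

\subsection{Convergence}\label{ss:conv}

\begin{theorem}\label{th:conv}
Under (A1)--(A4), the chain $Z_k$ has a unique stationary distribution $\mu$, and $\int U\,d\mu\le C$. For every initial state $z=(x,i,r)$, it can be coupled with a stationary copy $Z^*_k$ so that, for every $k$ and every half-space $H$, each of the quantities
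\begin{gather*}
\PP\big((i_t,r(t))\ne(i^*_t,r^*(t))\text{ for some }t\ge k\big),\\
\E\min\big(1,|x(k)-x^*(k)|\big),\\
\PP\big(H\text{ separates }x(k),x^*(k)\big)
\end{gather*}
is at most $C(1+|x|^\sigma)e^{-ck}$. The constants $C,c,\sigma$ depend only on $(p_{ij})$, $(F_i)$, $A$, $\calR$, $\kappa$, $L$ and $\beta$.
\end{theorem}

In Example~\ref{ex:thr}, the coupled population eventually receives the same stimuli and makes the same decisions as a population in steady state. One bound serves for all thresholds. Given Proposition~\ref{pr:forget}, the proof follows the classical scheme of repeated coupling attempts, which has its origin in \cite{DF}.

\begin{proof}
\emph{Coupling.}
Start two copies at $z$ and $z'$. Let their topologies move independently until they meet, and together afterward. At each step, draw the two stimuli from a maximal coupling of their conditional laws.

Let $\bar U$ equal $U(x)+U(x')$, plus a constant $C'$ if $i\ne i'$. The meeting time has exponential tails by (A1). With \eqref{e:drift}, this gives $\E\bar U_k\le C_3+C_3e^{-ck}\bar U_0$, where $C_3$ does not depend on $C'$. Take $C'=4C_3$ and $\calK=\{\bar U\le4C_3\}$. On $\calK$ the topologies agree and the states are bounded. Outside $\calK$, a fixed number of steps reduces the mean of $\bar U$ by at least half. So the entrance time $\tau_0$ into $\calK$ satisfies
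\begin{equation}\label{e:hit}
\E e^{c_0\tau_0}\le\bar U_0
\end{equation}
for some $c_0>0$.

Start in $\calK$, and let $\tau_1\ge1$ be the first later time at which the stimuli differ. Before $\tau_1$, the second state equals $w_{0,k}(x')$. By (A4), \eqref{e:rho} and Proposition~\ref{pr:forget},
\[
\PP(\tau_1=k+1)\le C\,\E_z\varrho\big(x(k),w_{0,k}(x')\big)^\beta\le Ce^{-ck}
\]
for $k\ge1$. The probability that both copies follow a given path is obtained by taking, at each step, the smaller of the two values of $q$. The ratio bounds used for \eqref{e:reset} and Jensen's inequality therefore give
\begin{align*}
\PP(\tau_1=\infty)
&\ge\kappa\,\E_z\exp\Big(-C\sum_{k\ge1}\varrho\big(x(k),w_{0,k}(x')\big)^\beta\Big)\\
&\ge\delta ,
\end{align*}
where $\delta>0$ is uniform on $\calK$.

If $\tau_1<\infty$, let $\tau_2\ge\tau_1$ be the next visit to $\calK$. Since $\bar U_{\tau_1}\le C^{\tau_1}$, inequality \eqref{e:hit} gives, for $0<\epsilon\le c_0$,
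\[
\E[e^{\epsilon\tau_2};\tau_1<\infty]\le\E[e^{C\epsilon\tau_1};\tau_1<\infty].
\]
For small $\epsilon$ this is at most $1-\delta/2$, uniformly on $\calK$. Start a new attempt at $\tau_2$, and continue in this way. Let $\tau$ be the starting time of the first attempt that never fails. Summing a geometric series gives $\E e^{\epsilon\tau}\le2\bar U_0/\delta$. The topologies and stimuli agree after $\tau$.

Let $t=\lfloor k/2\rfloor$. By the last bound and \eqref{e:drift}, except with probability $C\bar U_0e^{-ck}$, we have $\tau\le t$ and both states at time $t$ lie in $\BB_{k-t}$. In that case $H$ can separate $x(k)$ and $x'(k)$ only if $(t,k]$ is undecided for $H$ in the first copy. Apply Proposition~\ref{pr:forget} and Lemma~\ref{lm:good}(a) from time $t$. All three quantities in the theorem, for the copies started at $z$ and $z'$, are at most
\begin{equation}\label{e:pair}
C\big(U(x)+U(x')\big)e^{-ck}.
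\end{equation}

\emph{Existence and uniqueness.}
The transition operator $\mathcal P$ need not preserve continuity, so existence requires an argument. Apply \eqref{e:pair} with $z'$ distributed as $Z_1$ under $\PP_z$. This couples the laws of $Z_k$ and $Z_{k+1}$. Glue these couplings into one sequence $\hat Z_k$, with internal states $\hat x_k$. The bounds are summable, so $\hat Z_k$ converges almost surely. Let $\mu$ be the law of the limit and $\hat x$ its internal state.

If $\hat x$ almost surely avoids the boundary of $H$, summation of \eqref{e:pair} gives
\[
\PP(H\text{ separates }\hat x_k,\hat x)\le CU(x)e^{-ck}.
\]
The indicator of any open or closed half-space is a pointwise limit of indicators of parallel half-spaces with this property. Hence the bound holds for every $H$, and $\E\varrho(\hat x_k,\hat x)\to0$.

Let $f$ be bounded and Lipschitz. By (A4), replacing $x$ by $x'$ changes $\mathcal Pf$ by at most $C_f\varrho(x,x')^\beta$. Therefore
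\[
\int\mathcal Pf\,d\mu=\lim_k\E_zf(Z_{k+1})=\int f\,d\mu ,
\]
and $\mu$ is stationary. Fatou's lemma and \eqref{e:drift} give $\int U\,d\mu\le C$. By \eqref{e:pair}, the law of $Z_k$ converges weakly to $\mu$ from every initial state, so $\mu$ is unique. Taking $z'$ with law $\mu$ in \eqref{e:pair} completes the proof.
\end{proof}

\subsection{Ergodicity}\label{ss:erg}

\begin{theorem}\label{th:erg}
Assume (A1)--(A4), and let the initial state be arbitrary.
\begin{enumerate}
\item If $f$ is $\mu$-integrable and uniformly continuous in $x$, then almost surely
\[
\lim_{T\to\infty}\frac1T\sum_{k=1}^Tf(Z_k)=\int f\,d\mu .
\]
\item In Example~\ref{ex:thr}, for every $\theta\in\R^n$, the averages $T^{-1}\sum_{k=1}^Ta(k)$ converge almost surely to a deterministic vector $\bar a(\theta)$ that does not depend on the initial state.
\item If in addition every $F_i$ is invertible, then
\[
|\bar a(\theta)-\bar a(\theta')|\le C|\theta-\theta'|^c
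\]
for all $\theta,\theta'$. Here the law of the stimulus given the decisions is held fixed, and $C$ may also depend on the rows $h_{j,i}$.
\end{enumerate}
\end{theorem}

Each agent thus has a well-defined long-run rate of action. In the invertible case, this rate has no jump as a function of the thresholds.

\begin{proof}
Use the coupling in Theorem~\ref{th:conv}. By the Borel-Cantelli lemma, almost surely $|x(k)-x^*(k)|\to0$ and the topologies and stimuli eventually agree. In Example~\ref{ex:thr}, so do the decisions. The stationary copy is ergodic, so Birkhoff's theorem gives 1) and 2).

For 3), choose $\lambda>0$ with $\|F_i^{-1}\|\le e^\lambda$ for all $i$. If $|x(0)|\le e^{\gamma k/4}-1$, then $w_{0,k}(\BB_k)$ contains the ball of radius $e^{-\lambda k}$ about $x(k)$. Start from $\mu$, and use Proposition~\ref{pr:forget} and $\int U\,d\mu\le C$. The points at distance less than $e^{-\lambda k}$ from any given hyperplane have $\mu$-measure at most $Ce^{-ck}$. So a slab of width $\delta$ has measure at most $C\delta^c$, uniformly in the thresholds.

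Let $\delta=|\theta-\theta'|$. We may assume $0<\delta<1/2$. Start both systems at one state, drawn from the stationary distribution for $\theta'$, and run them together until their decisions differ. At that time the stationary copy must lie in one of $nN$ slabs of width at most $C\delta$. This happens by time $k$ with probability at most $C(k+1)\delta^c$. By Theorem~\ref{th:conv},
\[
|\bar a(\theta)-\bar a(\theta')|\le C(k+1)\delta^c+Ce^{-ck}.
\]
Take $k=\lceil\log(1/\delta)\rceil$ and decrease $c$.
\end{proof}

\begin{remark}
None of (A2)--(A4) can simply be removed. Take $F_i=A=I/2$.

For (A2), give two agents a common stimulus in $\{0,\one\}$. The sign of $x_1-x_2$ never changes. If $\one$ has probability $2/3$ when $x_1>x_2$ and $1/3$ otherwise, the limiting distribution depends on the initial state.

For (A3), take one agent with $\theta=1/2$ and $r(k+1)=a(k)$. Both $0$ and $1$ are steady states.

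Finally, \cite{Stenflo} shows that (A4) cannot be replaced by continuity of $q$.
\end{remark}

\begin{remark}
Part 1) applies to the internal states themselves when $\int|x|\,d\mu<\infty$. This holds if $\sup_z\E_z\|\Pi_{0,k}\|<1$ for some $k$, by the argument for \eqref{e:drift} with $\sigma=1$. It does not follow from (A1), and the ergodic theorem of \cite{Wei} also needs it as a hypothesis.

To see this, let $n=2$, $B_i=I$, $A=I/2$ and $W_1=I$, and let $W_2$ exchange the agents. Take independent uniform topologies, and independent uniform stimuli in $\{0,1\}^2$. Then $\E\log\|F_{i_1}\|=\frac12\log\frac34<0$. The difference $y=x_1-x_2$ evolves by $y\mapsto\zeta y+\zeta'$, where $\zeta$ is uniform on $\{1/2,3/2\}$ and $\zeta'$ is an independent symmetric variable on $\{0,\pm1/2\}$. In steady state $\PP(|\zeta y|<1/2)>0$. A finite mean would thus give $\E|y|=\E|\zeta y+\zeta'|>\E|\zeta y|=\E|y|$.
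\end{remark}

\section{Conclusion}\label{s:concl}

We studied a Rescorla-Wagner network in which threshold decisions change the law of the stimuli. For an exogenous, irreducible and aperiodic topology, a negative Lyapunov exponent, reachability and positive stimulus probabilities imply exponential convergence to a unique steady state at every threshold. The proof uses the exogeneity of the topology to make the state an affine function of the stimuli, so it does not cover decisions that rewire the network or change the learning rates. The constants may also deteriorate as the population grows. Both issues remain open here.

\begin{thebibliography}{99}

\bibitem{BDEG} M.~F. Barnsley, S.~G. Demko, J.~H. Elton, and J.~S. Geronimo. Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 24:367--394, 1988.

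\bibitem{BEH} M.~F. Barnsley, J.~H. Elton, and D.~P. Hardin. Recurrent iterated function systems. \emph{Constr. Approx.}, 5:3--31, 1989.

\bibitem{BV} E.~Breuillard and P.~P. Varj\'u. Entropy of Bernoulli convolutions and uniform exponential growth of linear groups. \emph{J. Anal. Math.}, 140:443--481, 2020.

\bibitem{DF} W.~Doeblin and R.~Fortet. Sur des cha\^{\i}nes \`a liaisons compl\`etes. \emph{Bull. Soc. Math. France}, 65:132--148, 1937.

\bibitem{Dubins} L.~E. Dubins and D.~A. Freedman. Invariant probabilities for certain Markov processes. \emph{Ann. Math. Statist.}, 37:837--848, 1966.

\bibitem{Elton} J.~H. Elton. An ergodic theorem for iterated maps. \emph{Ergodic Theory Dynam. Systems}, 7:481--488, 1987.

\bibitem{Epstein} J.~M. Epstein. \emph{Agent\_Zero: Toward Neurocognitive Foundations for Generative Social Science}. Princeton University Press, 2014.

\bibitem{FMSSW} A.~R. Fioravanti, J.~Mare\v{c}ek, R.~N. Shorten, M.~Souza, and F.~R. Wirth. On the ergodic control of ensembles. arXiv:1807.03256, 2018.

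\bibitem{FK} H.~Furstenberg and H.~Kesten. Products of random matrices. \emph{Ann. Math. Statist.}, 31:457--469, 1960.

\bibitem{GaP} J.~P. Gaiv\~ao and B.~Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

\bibitem{GP} S.~Gallo and F.~Paccaut. On non-regular $g$-measures. \emph{Nonlinearity}, 26:763--776, 2013.

\bibitem{Hairer} M.~Hairer. \emph{Ergodic Properties of Markov Processes}. Lecture notes, University of Warwick, 2006.

\bibitem{HK} F.~Hofbauer and G.~Keller. Ergodic properties of invariant measures for piecewise monotonic transformations. \emph{Math. Z.}, 180:119--140, 1982.

\bibitem{JL} S.~Jain and C.~Liverani. Piecewise contractions. arXiv:2404.02371, 2024.

\bibitem{JSS} V.~Jain, A.~Sah, and M.~Sawhney. Anticoncentration versus the number of subset sums. \emph{Advances in Combinatorics}, 2021.

\bibitem{JO} A.~Johansson and A.~\"Oberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.}, 10:587--601, 2003.

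\bibitem{Karlin} S.~Karlin. Some random walks arising in learning models I. \emph{Pacific J. Math.}, 3:725--756, 1953.

\bibitem{NE} G.~N. Nair and R.~J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43:413--436, 2004.

\bibitem{NPSW} J.~Nederlof, J.~Pawlewicz, C.~M.~F. Swennenhuis, and K.~W\c{e}grzycki. A faster exponential time algorithm for bin packing with a constant number of bins via additive combinatorics. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2021.

\bibitem{NPR} A.~Nogueira, B.~Pires, and R.~A. Rosales. Piecewise contractions defined by iterated function systems. arXiv:1408.1663, 2014.

\bibitem{Odlyzko} A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A}, 47:124--133, 1988.

\bibitem{RW} R.~A. Rescorla and A.~R. Wagner. A theory of Pavlovian conditioning: Variations in the effectiveness of reinforcement and nonreinforcement. In \emph{Classical Conditioning II}, pages 64--99. Appleton-Century-Crofts, 1972.

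\bibitem{SV} M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{J. Comput. System Sci.}, 33:75--87, 1986.

\bibitem{Schmidt} W.~M. Schmidt. On heights of algebraic subspaces and diophantine approximations. \emph{Ann. of Math.}, 85:430--472, 1967.

\bibitem{Stenflo} \"O.~Stenflo. A note on a theorem of Karlin. \emph{Statist. Probab. Lett.}, 54:183--187, 2001.

\bibitem{Wei} J.~Wei, E.~Nekouei, J.~Wu, V.~Cvetkovic, and K.~H. Johansson. Steady-state analysis of a neural-cognition based human-social behavior model. arXiv preprint, September 2018.

\bibitem{Werner} I.~Werner. Contractive Markov systems. \emph{J. London Math. Soc.}, 71:236--258, 2005.

\end{thebibliography}

\end{document}
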